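# Tweedie τ-Leaping Is Minimax Optimal: The Exact Error of Few-Step Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for discrete diffusion samplers usually assume that the score is accurate on a grid of $N$ noise levels. We determine the best KL guarantee that any sampler can have under this assumption, for uniform noise on $[S]^d$, small positive score error, and $N$ up to $\sqrt d$ divided by logarithmic factors. The minimax error is $(1+o(1))\,d\,r$, where $r$ is the value of a martingale optimization problem for a single token. Tweedie τ-leaping attains this error with one network evaluation per level, so correctors, higher-order solvers and unlimited computation on the same levels cannot improve even its leading constant. It is also optimal under a bound on dual total correlation, without knowing that bound. On the best grid, the error is $\Theta(d\log S/N)$, with leading constant one for large vocabularies. For binary data we obtain a closed form and the asymptotically optimal schedule. The lower bound uses layered wiretap codes to construct many different distributions with nearly the same scores on the grid.

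## 1 Introduction

Discrete diffusion models [2, 3, 4] generate $d$ tokens from a vocabulary of size $S$ by reversing a noising process. A sampler can update all tokens together and finish in $N\ll d$ steps. A central task of the theory is to measure how much accuracy this costs.

Liang, Liang, Lai and Shroff [1] studied this cost for uniform noise, with the score error controlled only on the sampling grid. They gave a KL bound of $\tilde O(d^2S/N)$ for τ-leaping, the Euler method and Tweedie τ-leaping, and asked whether acceleration could lower the dependence on $d$ and $S$. Dmitriev, Huang and Wei later obtained $\tilde O(d/N)$ [5], and then $\tilde O(D/N)$ for targets of dual total correlation $D$ [6]. Other work makes more network calls per step, through higher-order solvers [7] or Gibbs correctors [8].

Each of these results concerns a particular sampler, as does the lower bound in [5]. Tweedie τ-leaping reads the score at only $N$ states and ignores all dependence between tokens within a step. One might expect a sampler that can read the score everywhere to do much better.

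*Question 1: Given accurate scores on a grid, what is the smallest KL error that any sampler can guarantee? Does a practical sampler attain it?*

The known bounds also hide logarithmic factors. These factors contain the remaining dependence on the vocabulary and the differences between schedules.

*Question 2: What is the true dependence on $S$, and where should the grid points be placed?*

We answer both questions in the few-step regime.

### 1.1 Our Contributions

**Exact Minimax Error:** We identify a quantity $V=d\,r(D/d)$, where $r$ depends only on $S$ and the grid. Tweedie τ-leaping has discretization error at most $V$ (Theorem 1). When $N$ is below $\sqrt D$ by logarithmic factors, every sampler has worst-case error at least $(1-o(1))V$ (Theorem 2). The lower bound concerns the output distribution and allows unlimited score evaluations.

**Sharp Vocabulary Dependence and Optimal Grids:** Without restrictions on the target, the error on the best grid is $\Theta(d\log S/N)$, so the factor $\log S$ is necessary. The error is asymptotic to $d\log S/(N+1)$ as $S\to\infty$. For $S=2$ and $N\to\infty$, it is asymptotic to $c_2d/N$ with an explicit $c_2\approx0.96$ (Theorem 3).

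**Analysis Technique:** We bound the error of Tweedie τ-leaping by a functional of a martingale of token posteriors. We then turn any such martingale into a wiretap code that hides almost the same amount of information from the scores.

| Sampler | Bound | KL error apart from score error | Reference |
|---|---|---|---|
| τ-leaping, Euler, Tweedie | upper | $\tilde O(d^2S/N)$ | [1] |
| τ-leaping | upper | $\tilde O(d/N)$ | [5] |
| Leave-one-out | upper | $\tilde O(D/N)$ | [6] |
| Tweedie | upper | $V$ | Theorem 1 |
| Every sampler | lower | $(1-o(1))V$ | Theorem 2 |

*Table 1: Results for uniform noise with $N$ levels. The last row holds in the range (6).*

### 1.2 Related Works

**Upper Bounds and Schedules:** Lou, Meng and Ermon [4] introduced Tweedie τ-leaping and showed that, with exact scores, it is the best single step among those that update tokens independently. The closest analysis to our Theorem 1 is [6]. Its leave-one-out sampler (see also [22]) agrees with Tweedie τ-leaping on realizable scores, and it separates discretization and estimation errors as we do. Our addition on this side is a bound that is attained. For masked diffusion, [13, 14] describe factorization error through information curves. The entropy derivative that we use is the GEXIT identity of coding theory [19].

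**Lower Bounds:** Xun and Price [9] used random codes to show that Gaussian diffusion needs $\tilde\Omega(\sqrt d)$ noise levels under a polynomial query budget. Chen and Wang [10] proved a $\tilde\Omega(\sqrt d)$ query bound for uniform diffusion. Gaussian query complexity was then determined up to logarithms in [11, 12]. We also use the fact that a random code becomes visible in a narrow range of noise levels. Those works count the queries needed for a small error, whereas we compute the error that remains on a given grid.

**Secrecy Coding:** Our construction combines wiretap coding [15] and superposition coding [16], as in work on layered decoding and layered secrecy [17]. We estimate secrecy by the Jensen argument of [18]. The binary calculation is related to Mrs. Gerber's Lemma [21].

## 2 Preliminaries of Discrete Diffusion Samplers

### 2.1 The Forward Process

Let $X_0\sim q_0$ on $[S]^d$, with $S\ge2$. Each token is independently resampled at rate one from the uniform distribution $\mathsf u$ on $[S]$. Write $X_t\sim q_t$ for the result. Its token kernel is
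$$K_\rho=\rho I+\frac{1-\rho}{S}\mathbf 1\mathbf 1^\top,\qquad \rho=e^{-t}.$$
We also write $Y_\rho=X_{-\log\rho}$.

A *grid* is a sequence of forward times $0=t_0<t_1<\dots<t_N$, with $N\ge1$. Put $h_k=t_k-t_{k-1}$, $\rho_k=e^{-t_k}$ and $\rho_{N+1}=0$. The intervals $G_k=[\rho_k,\rho_{k-1}]$, for $1\le k\le N+1$, are its *gaps*. We use no early stopping.

### 2.2 The Reverse Process

The reverse rates are determined by the scores $s_t(y,x)=q_t(y)/q_t(x)$ at Hamming neighbors $y\sim x$. With $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, the score-entropy error of a positive estimate $\hat s$ is
$$\mathcal L_{SE}(t;\hat s)=\mathbb E_{x\sim q_t}\frac1S\sum_{y\sim x}\mathrm{kl}\big(s_t(y,x),\hat s(y,x)\big).$$
We use the grid assumption of [1, 5, 6].

**Assumption 1 (Score Estimation Error).** The estimates $\hat s_1,\dots,\hat s_N$ satisfy
$$\sum_{k=1}^N h_k\,\mathcal L_{SE}(t_k;\hat s_k)\le\varepsilon.$$

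### 2.3 The Sampling Process

A *sampler* is any map $\mathcal A$ from the complete tables $\hat s=(\hat s_1,\dots,\hat s_N)$ to a distribution on $[S]^d$. The dual total correlation of the target is
$$\mathrm{DTC}(q_0)=H(X_0)-\sum_iH(X_0^i\mid X_0^{-i})\in[0,d\log S].$$
The *minimax error* of a grid is
$$\mathcal R(D,\varepsilon)=\inf_{\mathcal A}\ \sup_{q_0,\hat s}\ \mathrm{KL}\big(q_0\,\|\,\mathcal A(\hat s)\big),$$
where the supremum is over pairs satisfying Assumption 1 and $\mathrm{DTC}(q_0)\le D$. Taking $D=d\log S$ allows all targets.

**Tweedie τ-leaping:** Start from $\mathsf u^{\otimes d}$ at time $t_N$. In the step from $t_k$ to $t_{k-1}$, consider position $i$ of the current state $x$. Put $b=x^i$ and $\kappa=e^{-h_k}$. Let $\hat s(a)$ be the estimated score for replacing $b$ by $a$, with $\hat s(b)=1$. Writing $\langle s\rangle=S^{-1}\sum_as(a)$, define
$$T_\xi s=\kappa^{-1}s-(1-\xi)(\kappa^{-1}-1)\langle s\rangle\mathbf 1 .$$
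Then $T_0=K_\kappa^{-1}$. Independently at each position, the sampler draws token $a$ with probability
$$K_\kappa(a,b)\,(T_0\hat s)(a).\tag{1}$$

**Safeguards:** For inexact scores, (1) can be negative or can wrongly vanish. The *safeguarded* sampler with parameter $\xi\in(0,1]$ makes two changes.

1. It replaces $\hat s$ by the minimizer of $\sum_a\mathrm{kl}(s(a),\hat s(a))$ over the convex set
$$\mathcal S=\{s:\ s(b)=1,\ \ s(a)\ge(1-\rho_k)\langle s\rangle\text{ for all }a\}.$$
2. In the last step only, it uses $T_\xi$ in (1) and normalizes.

The set $\mathcal S$ consists of the realizable scores $\pi K_{\rho_k}/(\pi K_{\rho_k})(b)$, where $\pi$ is a distribution on $[S]$. Neither change needs an additional network call.

### 2.4 Key Notations

Logarithms are natural, and $c,C,C_0,C_1$ are positive universal constants. For a distribution $\pi$ on $[S]$, let
$$\phi(\rho,\pi)=\mathrm{KL}(\pi K_\rho\|\mathsf u),\qquad g_k(\pi)=\phi(\rho_{k-1},\pi)-\phi(\rho_k,\pi).$$
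Let $\mathsf C(\rho)$ be the value of $\phi(\rho,\cdot)$ at a point mass. This is the capacity of $K_\rho$. Two parameters of the grid govern sensitivity to score error:
$$\tau=e^{t_1}-1,\qquad A=\max\Big\{e^{2h_1},\ \max_{2\le k\le N}e^{2h_k}\frac{1-\rho_k}{1-\rho_{k-1}}\Big\}.$$

## 3 Main Results

### 3.1 A Sharp Guarantee for Tweedie τ-leaping

A *posterior martingale* is a martingale $\Pi=(\pi_{N+1},\pi_N,\dots,\pi_0)$ of distributions on $[S]$, read in this order, with $\pi_{N+1}=\mathsf u$. Define
$$\mathcal I_k(\rho)=\mathbb E\phi(\rho,\pi_{k-1})-\mathbb E\phi(\rho,\pi_k).$$
This is the information that a token observed through $K_\rho$ carries about the increment across $G_k$. The *gain* and *cost* of $\Pi$ are
$$\Gamma(\Pi)=\sum_{k=1}^{N+1}\big[\mathcal I_k(\rho_{k-1})-\mathcal I_k(\rho_k)\big],\qquad B(\Pi)=\sum_{k=1}^{N+1}\mathcal I_k(\rho_k).\tag{2}$$
Equivalently, $\Gamma=\sum_k\mathbb E[g_k(\pi_{k-1})-g_k(\pi_k)]$. Set
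$$r(\beta)=\sup\{\Gamma(\Pi):B(\Pi)\le\beta\},\qquad V=d\,r(D/d).\tag{3}$$

**Theorem 1.** *Fix any grid and any target with $\mathrm{DTC}(q_0)\le D$. With exact scores, the output law $p$ of Tweedie τ-leaping satisfies*
$$\mathrm{KL}(q_0\|p)\le V.\tag{4}$$
*Under Assumption 1, the safeguarded sampler satisfies*
$$\mathrm{KL}(q_0\|p)\le V+2\xi d\tau+\frac{8A\varepsilon}{\xi}.\tag{5}$$

The proof is in Appendix A. It requires no restriction on $N$ and no bound on the estimates.

### 3.2 A Matching Lower Bound for All Samplers

Write $\ell=\log(8Sd)$ and $L=\log(d\ell/\min\{1,\varepsilon\})$.

**Theorem 2.** *Let $\gamma\in(0,1)$, $\varepsilon>0$ and $0<D\le d\log S$. Fix any grid with*
$$(N+1)^2\,\ell L\log(4d)\le c\gamma^3D.\tag{6}$$
*There are estimates $\hat s$ and a finite family of targets, each satisfying $\mathrm{DTC}(q_0)\le D$ and Assumption 1 with this same $\hat s$, such that every distribution $p$ has*
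$$\mathrm{KL}(q_0\|p)\ge(1-\gamma)V$$
*for some target in the family. In particular,*
$$\mathcal R(D,\varepsilon)\ge(1-\gamma)V\ge(1-\gamma)\frac{D}{N+1}.$$

The estimates are the exact scores of a single distribution. They are therefore consistent across states and times, and they satisfy the boundedness assumption of [1] with $M=S/(1-\rho_1)$.

Some positive score error is necessary, since a complete table of exact scores determines $q_0$. However, (6) depends on $\varepsilon$ only through $\log(1/\varepsilon)$. We sketch the proof in Section 4 and give it in Appendix B.

**Corollary 1.** *Consider any sequence of parameters and grids with $\varepsilon>0$, $0<D\le d\log S$, and*
$$(N+1)^2\ell L\log(4d)=o(D),\qquad A\varepsilon\max\{V,d\tau\}=o(V^2).$$
*Then*
$$\mathcal R(D,\varepsilon)=(1+o(1))V.$$
*Safeguarded Tweedie τ-leaping attains this value with a choice of $\xi$ that does not depend on $D$. If $D=d\log S$ and $A$ is bounded, the second condition holds whenever $\varepsilon=o(d\log S/N)$.*

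For example, fix any vocabulary, any grid, any $\varepsilon>0$ and any $\beta\in(0,\log S]$. Then
$$\lim_{d\to\infty}\mathcal R(\beta d,\varepsilon)/d=r(\beta).$$
The comparison includes all correctors on the grid. It includes higher-order solvers once their intermediate times are counted as grid points.

### 3.3 Vocabulary Dependence and Optimal Grids

Every posterior martingale has cost at most $\log S$ (Lemma 1). Thus $r_{\max}:=r(\log S)$ is the unconstrained supremum of the gain.

**Theorem 3.**

*(i) If the longest gap has length $w$, then*
$$w\log S-\log2\le r_{\max}\le w\log(eS/w).$$

*(ii) For all $S$ and $N$,*
$$\frac{\log S}{N+1}\le\inf_{\rm grids}r_{\max}\le\frac{\big(1+\sqrt{1+\log S}\big)^2}{N+1}.$$
*The upper bound holds on the grid $\rho_k=1-(k/(N+1))^\alpha$ with $\alpha=1+(1+\log S)^{-1/2}$. This grid has $A\le16$.*

*(iii) For $S=2$ and every grid,*
$$r_{\max}=\int_0^1\max_k\big[\rho_{k-1}\operatorname{artanh}(\rho_{k-1}z)-\rho_k\operatorname{artanh}(\rho_kz)\big]\,dz.$$
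*Let $\omega(z)=\operatorname{artanh}z+z/(1-z^2)$. Then*
$$\lim_{N\to\infty}(N+1)\inf_{\rm grids}r_{\max}=c_2:=\Big(\int_0^1\sqrt{\omega(\rho^2)}\,d\rho\Big)^2\approx0.96.$$
*The limit is attained by grids whose gaps have equal mass under $\sqrt{\omega(\rho^2)}\,d\rho$. These grids have bounded $A$.*

By (i), equal spacing in $\rho$ is asymptotically optimal for fixed $N$ and large vocabularies. By (ii) and (5) with $\xi=1$, a total of $O(d\log S/\epsilon_0)$ steps gives KL error $O(\epsilon_0+\varepsilon)$ for any $\epsilon_0\in(0,1]$. This step count has no logarithmic factor in $d$ or $1/\epsilon_0$.

## 4 Proof Sketch of Theorem 2

**Comparison with query lower bounds:** The arguments of [9, 10] show that a sampler is unlikely to find an informative query. Our sampler sees all answers, so we need many targets for which the same complete tables are accurate.

**Step 1: Hiding information in one gap.** A wiretap code carries a secret $\Theta$ that is decodable at the less noisy end of a gap and invisible at the noisier end. Each value of $\Theta$ defines a target. Use the score of their mixture as the estimate for all of them. Its average error is $-\frac d{dt}I(\Theta;X_t)$, which is negligible outside the gap. Yet a sampler that does not know $\Theta$ loses about $H(\Theta)$ in KL divergence.

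**Step 2: Using several gaps.** One gap does not give the exact constant. We build a superposition code from a nearly optimal martingale. The layer for $G_k$ has total rate about $\mathcal I_k(\rho_{k-1})$, of which about $\mathcal I_k(\rho_k)$ is spent on randomization. The total secret rate is then $\Gamma$, and the total randomization rate $B$ bounds the dual total correlation per token.

**Step 3: Controlling the finite-length loss.** Each layer needs a rate margin. We show that $O(\gamma^{-1}\log d)$ layers retain nearly all of the gain, whatever the grid. This gives the range (6).

## 5 Conclusion

We have computed the minimax error under the grid score-entropy assumption in the few-step regime, and shown that Tweedie τ-leaping attains it. Within this regime, a better worst-case guarantee needs more information about the target or scores at more noise levels.

The lower bound concerns levels fixed in advance. It does not cover samplers that choose levels from a continuum on which the score is accurate, or grids with $N\gg\sqrt D$. For $S\ge3$, a closed form for (3) remains open.

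# Appendix

All lemmas are proved in Appendix E.

## A Proof of Theorem 1

**Lemma 1.** *Let $\psi=\partial_\rho\phi$.*

*(i) For $\rho<1$, the function $\psi(\rho,\pi)$ is convex in $\pi$ and nondecreasing in $\rho$. It vanishes at $\rho=0$, and $0\le\psi(\rho,\pi)\le\mathsf C'(\rho)\le\log\frac S{1-\rho}$.*

*(ii) Each $\mathcal I_k$ is nonnegative and nondecreasing, and $B\le\log S$. If the log-odds of $\rho$ and $\rho'$ differ by at most $\gamma$, then*
$$\mathcal I_k(\rho')\le e^{3\gamma}\mathcal I_k(\rho),\qquad \mathcal I_k'(\rho')\le e^{4\gamma}\mathcal I_k'(\rho).$$

*(iii) The $k$-th term of $\Gamma$ is at most $\mathsf C(\rho_{k-1})-\mathsf C(\rho_k)$. For $0\le\beta\le\log S$,*
$$r(\beta)\ge\frac{\beta}{\log S}\max_k\big[\mathsf C(\rho_{k-1})-\mathsf C(\rho_k)\big]\ge\frac\beta{N+1}.$$

### A.1 Step 1: Decomposing the error

Let $\pi^i_\rho$ be the law of $X_0^i$ given $Y_\rho^{-i}$, and let $F(\rho)=d\log S-H(Y_\rho)$, with $F(0)=0$.

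Consider step $k$, and write $Y=Y_{\rho_k}$, $Y'=Y_{\rho_{k-1}}$ and $\pi=\pi^i_{\rho_k}$. The true score vector at position $i$ is $s=\pi K_{\rho_k}/(\pi K_{\rho_k})(b)$. Hence $T_0s=\pi K_{\rho_{k-1}}/(\pi K_{\rho_k})(b)$. By Bayes' rule, (1) with exact scores is the law $P_k^i$ of $Y'^i$ given $Y$.

Let $\mathsf h$ be the entropy of a row of $K_\kappa$. The entropy chain rule gives
$$H(Y'^i\mid Y)=\mathsf h-\mathbb Eg_k(\pi^i_{\rho_k}),\qquad H(Y'\mid Y)=d\mathsf h-F(\rho_{k-1})+F(\rho_k).$$
Thus the expected KL divergence from the true reverse kernel to $\bigotimes_iP^i_k$ is
$$E_k=F(\rho_{k-1})-F(\rho_k)-\sum_i\mathbb Eg_k(\pi^i_{\rho_k}).$$
The initialization error is $E_{N+1}=F(\rho_N)$. For a sampler that updates positions independently with laws $\hat P_k^i$, data processing and the KL chain rule give
$$\mathrm{KL}(q_0\|p)\le\sum_{k=1}^{N+1}E_k+\sum_{k=1}^N\sum_i\mathbb E\,\mathrm{KL}(P^i_k\|\hat P^i_k).\tag{7}$$

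### A.2 Step 2: Reducing to one token

Temporarily give each position its own retention parameter $\rho^{(i)}$. By the chain rule, $F$ equals $\mathbb E\phi(\rho^{(i)},\pi^i)$ plus a term independent of $\rho^{(i)}$. The law of $\pi^i$ also does not depend on $\rho^{(i)}$. Summing the partial derivatives gives
$$F'(\rho)=\sum_i\mathbb E\psi(\rho,\pi^i_\rho).$$
By the Markov property, $\pi^i_\rho$ is a martingale as $\rho$ increases. Convexity of $\psi$ and integration over $G_k$ yield
$$F(\rho_{k-1})-F(\rho_k)\le\sum_i\mathbb Eg_k(\pi^i_{\rho_{k-1}}),\qquad1\le k\le N+1.\tag{8}$$

Independently choose a uniform position $i$ and a uniform cyclic shift of $[S]$. Let $\pi_k$ be the shifted $\pi^i_{\rho_k}$ for $k\le N$, and put $\pi_{N+1}=\mathsf u$. This is a posterior martingale $\Pi$. Since $\phi$ is invariant under shifts and $g_{N+1}(\mathsf u)=0$, inequality (8) gives $\sum_kE_k\le d\,\Gamma(\Pi)$. It also gives
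$$\mathrm{DTC}(q_0)=d\,\mathbb E\phi(1,\pi_0)-F(1)\ge d\,\mathbb E\Big[\phi(1,\pi_0)-\sum_kg_k(\pi_{k-1})\Big]=d\,B(\Pi).$$
The last equality follows by regrouping and using $\phi(0,\cdot)=0$. Therefore $\sum_kE_k\le V$, which proves (4).

### A.3 Step 3: Bounding the estimation error

**Lemma 2.** *Fix a step $k$, a state and a position, with true and estimated score vectors $s$ and $\hat s$. Let $\tilde s$ be the projection of $\hat s$ onto $\mathcal S$, and let $\hat P(a)\propto K_\kappa(a,b)(T_\xi\tilde s)(a)$ with $\xi\in[0,1]$. If $\mu=\max\{\xi,\frac{1-\rho_{k-1}}{1-\rho_k}\}>0$, then*
$$\mathrm{KL}(P_k^i\|\hat P)\le\frac{8e^{2h_k}h_k}{\mu S}\sum_a\mathrm{kl}(s(a),\hat s(a))+2\xi(e^{h_k}-1)\langle s\rangle.$$

Under $q_{t_k}$ we have $\mathbb E\langle s\rangle=1$. Apply Lemma 2 with the sampler's parameter $\xi$ for $k=1$, and with parameter zero for $k\ge2$. The last sum in (7) is then at most $8A\varepsilon/\xi+2\xi d\tau$. This proves (5). ∎

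## B Proof of Theorem 2

We may assume $\varepsilon\le1$. After rescaling $\gamma$ and $c$, it suffices to prove the bound $(1-21\gamma)V$ for $\gamma\le1/21$. Condition (6) and Lemma 1(iii) imply
$$\frac{N+1}{\gamma}\le d,\qquad 2\le\ell\le\frac{\gamma D}{N+1}\le\gamma V.\tag{9}$$

### B.1 Step 1: Reducing the number of layers

Choose a posterior martingale with $dB\le D$ and $d\Gamma\ge(1-\gamma)V$. With probability $1-e^{-7\gamma}$, replace it by the constant martingale. This multiplies gain and cost by $e^{-7\gamma}$.

Cut $[0,1]$ into cells at the points with log-odds $j\gamma$, for integers $|j|\le\lceil\gamma^{-1}\log(4d)\rceil$. Group together the gaps contained in the same cell. A gap with a cut point in its interior forms its own group. Each group consists of consecutive gaps, and the number $m$ of groups satisfies
$$m\le\min\{N+1,\ C\gamma^{-1}\log(4d)\}.$$

Choose one *active* gap in each group. In an interior cell choose the longest gap, and in either end cell choose the gap closest to zero. Modify the martingale so that it makes the whole increment of a group across the active gap. The information function of this increment is the sum of the $\mathcal I_k$ in the group.

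By Lemma 1(ii), an interior group retains at least an $e^{-4\gamma}$ fraction of its gain, and its cost grows by at most a factor $e^{3\gamma}$. The cost of an end group does not grow. The end cells have length $z\le1/(4d)$, so Lemma 1(i) and (iii) bound their total original gain by $2z\log(eS/z)\le\ell/d$. The new martingale therefore satisfies
$$dB\le e^{-4\gamma}D,\qquad d\Gamma\ge(1-13\gamma)V.\tag{10}$$

Number the active gaps $1,\dots,m$ in order of increasing $\rho$. Let $\nu_0=\mathsf u$, and let $\nu_l$ be the value of the martingale after active gap $l$. Put
$$\mathcal J_l(\rho)=\mathbb E\phi(\rho,\nu_l)-\mathbb E\phi(\rho,\nu_{l-1}).$$
Let $b_l\le a_l$ be the values of $\mathcal J_l$ at the two ends of that gap. Then $B=\sum_lb_l$ and $\Gamma=\sum_l(a_l-b_l)$.

### B.2 Step 2: Constructing the targets

The next lemma determines the rate margins.

**Lemma 3.** *Let $\nu',\nu$ be random distributions on $[S]$ with $\mathbb E[\nu\mid\nu']=\nu'$. Given them, draw $y\sim\nu K_\rho$, where $\rho\in[0,1]$. Put $Z=\log\frac{(\nu K_\rho)(y)}{(\nu'K_\rho)(y)}$ and $I=\mathbb EZ$. Then $\mathbb Ee^Z\le S$, and there is a universal $C_0\ge1$ such that*
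$$\mathbb Ee^{\lambda Z}\le\exp\big(\lambda I+C_0\lambda^2\ell I+1/d\big)\qquad\text{for }|\lambda|\le1/\ell.$$

With $C_1$ sufficiently large, set
$$\eta=\frac\gamma{N+1},\qquad\lambda=\frac\eta{C_0\ell},\qquad\Delta=\frac{C_1L}\lambda.$$
For sufficiently small $c$, condition (6) gives
$$m\Delta\le\frac{\gamma D}{N+1}\le\gamma V.\tag{11}$$

**Rates.** Define
$$M_l=\big\lceil e^{(1+\eta)db_l+\Delta}\big\rceil,\qquad \Sigma_l=\sum_{j\le l}\big[(1-\eta)da_j-\log M_j-\Delta\big],$$
$$\Sigma_l^*=\max_{0\le n\le l}\Sigma_n,\qquad J_l=\big\lfloor e^{\Sigma_l^*-\Sigma_{l-1}^*}\big\rfloor\ge1,\qquad J=\prod_lJ_l.$$
The running maximum passes any rate deficit on to later layers. If $J_l>1$, then $\Sigma_l^*=\Sigma_l$, so $\sum_{n<j\le l}\log J_j\le\Sigma_l-\Sigma_n$. Hence
$$\sum_{n<j\le l}\log(J_jM_j)\le(1-\eta)d\sum_{n<j\le l}a_j-\Delta\qquad(J_l>1,\ 0\le n<l).\tag{12}$$
By (9), (10) and (11),
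$$\log J\ge\Sigma_m-m\log2\ge(1-\eta)d\Gamma-2\eta dB-4m\Delta\ge(1-20\gamma)V,\tag{13}$$
$$\sum_l\log M_l\le(1+\eta)dB+2m\Delta\le(e^{-3\gamma}+2\gamma)D\le D.\tag{14}$$

**The code.** Take a rooted tree of depth $m$. The children of each node at depth $l-1$ are indexed by $[J_l]\times[M_l]$. Each node $w$ has a label $(\nu_w^1,\dots,\nu_w^d)$ consisting of $d$ distributions on $[S]$. All entries at the root equal $\mathsf u$.

At depth $l$, draw $\nu_w^i$ from the conditional law of $\nu_l$, given that $\nu_0,\dots,\nu_{l-1}$ equal the $i$-th entries of the ancestors of $w$. These draws are conditionally independent over nodes and positions.

**The targets.** Let $W$ be a uniform leaf, and let $W_{\le l}$ be its ancestor at depth $l$. Write $\Theta=(\Theta_1,\dots,\Theta_m)\in\prod_l[J_l]$ for the first components of its indices. Draw $X_0\sim\bigotimes_i\nu_W^i$. For a fixed code, let $q_0^\theta$ be the law of $X_0$ given $\Theta=\theta$, and let $\bar q_0$ be its unconditional law. Take $\hat s_k$ to be the exact score of $\bar q_{t_k}$.

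The tokens are independent given $W$. Thus, under $q_0^\theta$,
$$\sum_iH(X_0^i\mid X_0^{-i})\ge\sum_iH(X_0^i\mid W)=H(X_0\mid W).$$
As in [20], it follows that $\mathrm{DTC}(q_0^\theta)\le I(X_0;W\mid\Theta=\theta)\le\sum_l\log M_l$. By (14), this is at most $D$.

### B.3 Step 3: Proving decodability and secrecy

Fix $k\in\{0,\dots,N\}$ and put $Y=Y_{\rho_k}$. Let $l$ be the number of active gaps contained in $[0,\rho_k]$. Monotonicity gives
$$\mathcal J_j(\rho_k)\ge a_j\quad(j\le l),\qquad \mathcal J_j(\rho_k)\le b_j\quad(j>l).\tag{15}$$
Entropies below are computed for a fixed code, and $\mathbb E$ also averages over the code. With $\zeta=me^{2-\lambda\Delta}/\lambda$, we claim that for every position $i$,
$$\mathbb E\,H(\Theta_{\le l}\mid Y)\le\zeta,\qquad \mathbb E\,I(\Theta_{>l};X_0^i,Y^{-i}\mid W_{\le l})\le\zeta.\tag{16}$$

For a node $w$, let $Q_w=\bigotimes_i(\nu_w^iK_{\rho_k})$, and put $\Lambda_n=Q_{W_{\le n}}(Y)$. We use three facts.

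- **(a)** For $n'<n$, the variable $\log(\Lambda_n/\Lambda_{n'})$ is a sum of $d$ independent copies of a variable as in Lemma 3, each with mean $\sum_{n'<j\le n}\mathcal J_j(\rho_k)$.
- **(b)** Condition on $W$, the labels along its path, and $Y$. If the last common ancestor of $w$ and $W$ has depth $n$, then $Q_w(Y)$ has conditional mean $\Lambda_n$. Indeed, after branching, the labels leading to $w$ evolve as martingales, independently over positions and independently of $Y$.
- **(c)** For $y_n\ge0$, we have $\log(1+\sum_ny_n)\le\lambda^{-1}\sum_ny_n^\lambda$.

**Decodability.** Let $l'\le l$ be the last layer with $J_{l'}>1$. If there is none, $\Theta_{\le l}$ is constant. Otherwise it is a function of $W_{\le l'}$. Predict this node with probabilities proportional to $Q_w(Y)$. Conditional entropy is at most the resulting logarithmic loss, so (b) and Jensen's inequality give
$$\mathbb E\,H(\Theta_{\le l}\mid Y)\le\mathbb E\log\frac{\sum_{w\text{ of depth }l'}Q_w(Y)}{\Lambda_{l'}}\le\mathbb E\log\Big(1+\sum_{0\le n<l'}\frac{\Lambda_n}{\Lambda_{l'}}\prod_{n<j\le l'}J_jM_j\Big).$$
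By (a), Lemma 3 at $-\lambda$, (12) and (15), each summand has $\lambda$-th moment at most $e^{1-\lambda\Delta}$. Fact (c) proves the first bound in (16).

**Secrecy.** Replace $Y$ by $(X_0^i,Y^{-i})$, and redefine $Q_w$ and $\Lambda_n$ with retention parameter one at position $i$. Fact (b) still holds.

Given $W_{\le l}$ and $\Theta_{>l}$, the observation has law equal to the average of $Q_w$ over the compatible leaves. The fraction of these leaves that agree with $W$ through depth $n$ is $1/(M_{l+1}\cdots M_n)$. Conditional mutual information is at most the average KL divergence to the reference law $Q_{W_{\le l}}$. Thus (b) and Jensen's inequality give
$$\mathbb E\,I(\Theta_{>l};X_0^i,Y^{-i}\mid W_{\le l})\le\mathbb E\log\Big(1+\sum_{l<n\le m}\frac{\Lambda_n}{\Lambda_lM_{l+1}\cdots M_n}\Big).$$
In the $\lambda$-th moment of a summand, position $i$ contributes a factor at most $S^\lambda\le e$. Lemma 3 and (15) control the other positions. By the definition of $M_j$, this moment is at most $e^{2-\lambda\Delta}$. Fact (c) proves the second bound.

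### B.4 Step 4: Bounding the score error

**Lemma 4.** *Let $\Theta$ be uniform on a finite family of targets, and let $\mathcal L^\theta(t)$ be the error of the mixture's score for target $\theta$. Then, for $t>0$,*
$$\mathbb E_\Theta\mathcal L^\Theta(t)=-\frac d{dt}I(\Theta;X_t)\le\frac1{e^t-1}\sum_iI(\Theta;X_0^i\mid X_t).$$

Return to $Y=Y_{\rho_k}$. The variable $\Theta_{>l}$ is independent of $W_{\le l}$, and $Y^i$ depends on the other variables only through $X_0^i$. The chain rule therefore gives
$$I(\Theta;X_0^i\mid Y)\le H(\Theta_{\le l}\mid Y)+I(\Theta_{>l};X_0^i,Y^{-i}\mid W_{\le l}).$$
Define the nonnegative quantities
$$e_\theta=\sum_kh_k\mathcal L^\theta(t_k),\qquad f_\theta=-\mathbb E_{x\sim q_0^\theta}\log\Pr(\Theta=\theta\mid X_0=x).$$
Since $h_k\le e^{t_k}-1$, Lemma 4 and (16) give $\mathbb Ee_\Theta\le2Nd\zeta$. The case $k=0$ of (16) gives $\mathbb Ef_\Theta\le\zeta$.

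By (9), $\zeta\le e^2C_0\ell d^2(d\ell/\varepsilon)^{-C_1}$. For a sufficiently large universal $C_1$, some code therefore satisfies
$$\frac1J\sum_\theta\big(e_\theta/\varepsilon+f_\theta\big)\le\frac12.$$
Fix such a code. By Markov's inequality, at least half of the indices have $e_\theta\le\varepsilon$ and $f_\theta\le1$. Their targets form our family $\mathcal F$, and each satisfies Assumption 1.

### B.5 Step 5: Bounding the output error

Bayes' rule gives $\mathrm{KL}(q_0^\theta\|\bar q_0)=\log J-f_\theta$. Let $q^{\mathcal F}$ be the average of the targets in $\mathcal F$, so that $\bar q_0\ge q^{\mathcal F}/2$. For every distribution $p$,
$$\frac1{|\mathcal F|}\sum_{\theta\in\mathcal F}\mathrm{KL}(q_0^\theta\|p)\ge\log J-1+\mathbb E_{q^{\mathcal F}}\log\frac{\bar q_0}{p}\ge\log J-1-\log2.$$
By (9) and (13), this is at least $(1-21\gamma)V$. ∎

## C Proof of Corollary 1

The first condition allows Theorem 2 to be applied with $\gamma\to0$. For the upper bound, take $\xi=\min\{1,\sqrt{A\varepsilon/(d\tau)}\}$. The last two terms of (5) sum to at most
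$$10\max\{\sqrt{Ad\tau\varepsilon},\,A\varepsilon\}=o(V).$$

Suppose $D=d\log S$. Convexity gives $\mathsf C(\rho)\le\rho\log S$, so Lemma 1(iii) gives $V\ge d(1-\rho_1)\log S$. Since $\tau\le\sqrt A(1-\rho_1)$, bounded $A$ implies $d\tau=O(V)$. The last assertion now follows from $V\ge d\log S/(N+1)$. ∎

## D Proof of Theorem 3

### D.1 Parts (i) and (ii)

The usual entropy bounds for a two-component mixture give $\rho\log S-\log2\le\mathsf C(\rho)\le\rho\log S$. Both lower bounds follow from Lemma 1(iii).

For the upper bounds, fix a posterior martingale. Put $\Psi(0)=0$ and
$$\Psi(\rho)=\mathbb E\psi(\rho,\pi_{k-1})\qquad\text{for }\rho\in(\rho_k,\rho_{k-1}],\ \rho<1.$$
By Lemma 1(i), $\Psi$ is nondecreasing and $\Psi(\rho)\le\log\frac S{1-\rho}$. Also $\mathbb Eg_k(\pi_k)\ge|G_k|\Psi(\rho_k)$. Therefore
$$\Gamma\le\sum_k\int_{G_k}\big(\Psi(\rho)-\Psi(\rho_k)\big)d\rho=\int_0^\infty\sum_k\big|\{\rho\in G_k:\Psi(\rho_k)\le y<\Psi(\rho)\}\big|\,dy.$$
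For each $y$, at most one of these sets is nonempty, and it lies in $\{1-\rho\le Se^{-y}\}$. Hence
$$r_{\max}\le\int_0^\infty\max_k\big|G_k\cap\{1-\rho\le Se^{-y}\}\big|\,dy.\tag{17}$$
Bounding the integrand by $\min\{w,Se^{-y}\}$ proves (i).

On the grid in (ii), substitute $1-\rho=z^\alpha$. Every gap has length $1/(N+1)$ in $z$, so the integrand in (17) is at most $\frac\alpha{N+1}\min\{1,Se^{-y}\}^{1-1/\alpha}$. Thus
$$(N+1)r_{\max}\le\alpha\log S+\frac{\alpha^2}{\alpha-1}=\big(1+\sqrt{1+\log S}\big)^2.$$
The sequence $\rho_k$ is concave and nonnegative, so $e^{h_k}=\rho_{k-1}/\rho_k\le2$ for $k\le N$. Also $(1-\rho_k)/(1-\rho_{k-1})\le2^\alpha\le4$ for $k\ge2$. Hence $A\le16$.

### D.2 Part (iii): The value of a grid

Identify $\pi$ with $z=\pi(1)-\pi(2)\in[-1,1]$. Then $g_k$ is even and convex, and for $0<z<1$,
$$g_k'(z)=\rho_{k-1}\operatorname{artanh}(\rho_{k-1}z)-\rho_k\operatorname{artanh}(\rho_kz)=\int_{G_k}\omega(\rho z)\,d\rho.$$
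The power series of $\omega$ has nonnegative coefficients, so $x\mapsto\log\omega(e^x)$ is convex. Consequently,
$$\omega(\rho'z')\,\omega(\rho z)\ge\omega(\rho'z)\,\omega(\rho z')\qquad(\rho\le\rho',\ z\le z').$$
Integrating over two gaps shows that $g_j'/g_k'$ is nondecreasing on $(0,1)$ whenever $j\le k$.

Put $U_0=0$ and $U_k(z)=\int_{|z|}^1\max_{j\le k}g_j'$. The even function $g_k+U_k$ has derivative
$$-g_k'\Big(\max_{j\le k}\frac{g_j'}{g_k'}-1\Big)$$
on $(0,1)$. This derivative is nonpositive and nonincreasing, so $g_k+U_k$ is concave on $[-1,1]$. Since $U_{k-1}\le U_k$, every posterior martingale satisfies
$$\mathbb E[g_k(z_{k-1})-g_k(z_k)]\le\mathbb EU_k(z_k)-\mathbb EU_{k-1}(z_{k-1}).$$
Summation gives $\Gamma\le U_{N+1}(0)=\int_0^1\max_kg_k'$.

The monotone ratios also show that the smallest index maximizing $g_k'(z)$ is nonincreasing in $z$. Thus there are thresholds $0=\mu_{N+1}\le\dots\le\mu_0=1$ such that $k$ is a maximizer on $(\mu_k,\mu_{k-1})$. There is a martingale with $z_k\in\{-\mu_k,\mu_k\}$. Its gain is $\sum_k[g_k(\mu_{k-1})-g_k(\mu_k)]$, which attains the bound.

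### D.3 Part (iii): The best grid

The same log-convexity gives $\omega(\rho z)\le\sqrt{\omega(\rho^2)\omega(z^2)}$. On the equal-mass grid, it follows that
$$g_k'(z)\le\frac{\sqrt{c_2\,\omega(z^2)}}{N+1},\qquad\text{and so}\qquad r_{\max}\le\frac{c_2}{N+1}.$$
Since $\sqrt{\omega(\rho^2)}\asymp\rho/\sqrt{1-\rho}$, this grid has $\rho_k^2\asymp1-k/(N+1)$ and $1-\rho_k\asymp(k/(N+1))^2$. Hence $A$ is bounded.

On any grid, monotonicity of $\omega$ and Cauchy–Schwarz give
$$r_{\max}\ge\sum_k\int_{G_k}g_k'\ge\sum_k|G_k|^2\omega(\rho_k^2)\ge\frac1{N+1}\Big(\sum_k|G_k|\sqrt{\omega(\rho_k^2)}\Big)^2.$$
Lemma 1(iii) and convexity give $r_{\max}\ge\mathsf C(w)$. So $w\to0$ along any sequence of grids with $r_{\max}\to0$. The last sum is a lower Riemann sum of an increasing integrable function, and it converges to $\sqrt{c_2}$. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

For $\rho<1$, the Hessian of $\phi(\rho,\cdot)$ is diagonal with entries $S\chi_{S\pi(a)}(\rho)$, where
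$$\chi_y(\rho)=\frac{\rho^2}{\rho y+1-\rho},\qquad \chi_y'(\rho)=\frac{\rho\,[\rho(y+1)+2(1-\rho)]}{(\rho y+1-\rho)^2}\ge0.$$

(i) The second formula shows that $\psi$ is convex in $\pi$. It is therefore maximized at a point mass, where it equals
$$\mathsf C'(\rho)=\Big(1-\frac1S\Big)\log\Big(1+\frac{S\rho}{1-\rho}\Big)\le\log\frac S{1-\rho}.$$
The function $\phi$ is convex in $\rho$ and has derivative zero at $\rho=0$. This proves the remaining claims.

(ii) Expand $\phi(\rho,\pi_{k-1})$ around $\pi_k$ with the integral form of Taylor's remainder. The linear term has mean zero. Thus $\mathcal I_k$ is a nonnegative mixture of the functions $\chi_y$, with weights independent of $\rho$. It is therefore nonnegative and nondecreasing, including at $\rho=1$ by continuity. In particular,
$$B\le\sum_k\mathcal I_k(1)=\mathbb E\phi(1,\pi_0)\le\log S.$$
When the log-odds change by at most $\gamma$, every nonnegative combination of $\rho$ and $1-\rho$ changes by at most a factor $e^\gamma$. There are three such factors in $\chi_y$ and four in $\chi_y'$.

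(iii) Part (i) gives $0\le g_k\le\mathsf C(\rho_{k-1})-\mathsf C(\rho_k)$, which proves the first claim. For the second, consider a martingale that moves only across $G_k$. With probability $\beta/\log S$ it jumps to a uniformly chosen point mass, and otherwise it stays at $\mathsf u$. Its cost is at most $\beta$, and its gain is $\frac\beta{\log S}[\mathsf C(\rho_{k-1})-\mathsf C(\rho_k)]$. These $N+1$ capacity differences sum to $\log S$. ∎

### E.2 Proof of Lemma 2

Write $h=h_k$, $\sigma=1-\rho_k$ and $K(a)=K_\kappa(a,b)$. Note that $1-\kappa\le\min\{h,\sigma\}$. Since $s\in\mathcal S$, the Pythagorean inequality for Bregman projections gives
$$\sum_a\mathrm{kl}(s(a),\tilde s(a))\le\sum_a\mathrm{kl}(s(a),\hat s(a)).\tag{18}$$

Every $s'\in\mathcal S$ satisfies $T_\xi s'\ge\mu s'$. Indeed, realizability gives $T_\xi s'\ge T_0s'\ge\frac{1-\rho_{k-1}}{1-\rho_k}s'$. Also $T_\xi s'=(1-\xi)T_0s'+\xi\kappa^{-1}s'\ge\xi s'$.

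Let $v=s-\tilde s$, so $v(b)=0$. For $s'\in\mathcal S$, put
$$\mathcal Q=\frac1S\sum_a\frac{v(a)^2}{s'(a)},\qquad\|f\|^2=\sum_aK(a)\frac{f(a)^2}{s'(a)}.$$
Then $\|v\|^2=(1-\kappa)\mathcal Q$. Cauchy–Schwarz gives $\langle v\rangle^2\le\langle s'\rangle\mathcal Q$. Since $s'\ge\sigma\langle s'\rangle$, it follows that $\|\langle v\rangle\mathbf 1\|^2\le\mathcal Q/\sigma$. The triangle inequality now gives $\|T_\xi v\|\le2\kappa^{-1}\sqrt{(1-\kappa)\mathcal Q}$, and hence
$$\sum_aK(a)\frac{(T_\xi v)(a)^2}{(T_\xi s')(a)}\le\frac{4e^{2h}h}\mu\,\mathcal Q.$$
Take $s'=\tilde s+uv$ and integrate against $(1-u)\,du$ over $[0,1]$. By Taylor's formula,
$$\sum_aK(a)\,\mathrm{kl}\big((T_\xi s)(a),(T_\xi\tilde s)(a)\big)\le\frac{4e^{2h}h}{\mu S}\sum_a\mathrm{kl}(s(a),\tilde s(a)).\tag{19}$$

We also need the scalar inequality
$$\mathrm{kl}(x,y)\le2\,\mathrm{kl}(x+z,y)+2z\qquad(x,z\ge0,\ y>0).\tag{20}$$
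It is immediate for $z=0$. Otherwise put $u=y/(x+z)$. Since $\log x\le\log(x+z)$,
$$\mathrm{kl}(x,y)\le\mathrm{kl}(x+z,y)+z+z\log u.$$
Moreover, $\mathrm{kl}(x+z,y)\ge z(u-1-\log u)\ge z(\log u-1)$. These two bounds prove (20).

Finally, applying $\log u\le u-1$ to the normalizing constant of $\hat P$ gives
$$\mathrm{KL}(P_k^i\|\hat P)\le\sum_aK(a)\,\mathrm{kl}\big((T_0s)(a),(T_\xi\tilde s)(a)\big).$$
Apply (20) with $z=\xi(e^h-1)\langle s\rangle$, followed by (19) and (18). ∎

### E.3 Proof of Lemma 3

Let $\mathbb E'$ denote expectation when $y$ is drawn from $\nu'K_\rho$ instead. The likelihood ratio between the two joint laws is $u=e^Z$. Thus $I=\mathbb E'f(u)$, where $f(u)=u\log u-u+1\ge0$. Summing over tokens with nonzero denominator,
$$\mathbb Eu=\mathbb E\sum_a\frac{(\nu K_\rho)(a)^2}{(\nu'K_\rho)(a)}\le\mathbb E\sum_a\frac{(\nu K_\rho)(a)}{(\nu'K_\rho)(a)}\le S.$$

Put $R=e^{\lambda Z}-1-\lambda Z$, so that $R\le\lambda^2Z^2e^{|\lambda Z|}$. Note that $|\lambda|\le1/2$.

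- If $u\le1$, then $uR\le\lambda^2\sqrt u\log^2u\le C\lambda^2f(u)$.
- If $1<u\le e^{2\ell}$, then $uR\le e^2\lambda^2u\log^2u\le C\lambda^2\ell f(u)$.
- If $u>e^{2\ell}$, then $R\le\sqrt u\le ue^{-\ell}$.

Use $\mathbb E'$ on the first two ranges and $\mathbb Eu\le S$ on the third. This gives $\mathbb ER\le C_0\lambda^2\ell I+1/d$. The result follows from $1+x\le e^x$. ∎

### E.4 Proof of Lemma 4

Let $q_t$ and $\bar q_t$ follow the forward process, with scores $s$ and $\bar s$. The Kolmogorov equation gives
$$-\frac d{dt}\mathrm{KL}(q_t\|\bar q_t)=\frac1S\sum_x\sum_{y\sim x}q_t(x)\Big[s(y,x)\log\frac{s(y,x)}{\bar s(y,x)}+\bar s(y,x)-1\Big].$$
The neighbor relation is symmetric, so the final $1$ can be replaced by $s(y,x)$ without changing the sum. The right side is then $\mathcal L_{SE}(t;\bar s)$. Averaging over the targets proves the identity.

Give each position its own retention parameter $\rho^{(i)}$. With all parameters equal to $\rho=e^{-t}$,
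$$-\frac d{dt}I(\Theta;X_t)=\rho\sum_i\frac{\partial I}{\partial\rho^{(i)}}.$$
The channel from $\Theta$ to the observation is affine in $\rho^{(i)}$, so mutual information is convex in this parameter. Its derivative is therefore at most the slope of the chord ending at $\rho^{(i)}=1$:
$$\frac{\partial I}{\partial\rho^{(i)}}\le\frac{I(\Theta;X_0^i,X_t^{-i})-I(\Theta;X_t)}{1-\rho}=\frac{I(\Theta;X_0^i\mid X_t)}{1-\rho}.$$
Since $\rho/(1-\rho)=1/(e^t-1)$, summing over $i$ completes the proof. ∎
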